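\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\bR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Non-crossing Linear Rules for Ordinal Treatments:\\ Minimax Regret under Log-Concave Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf SUMMARY}: A linear rule for $K$ ordinal treatments and $p$ covariates has $K-1$ decision boundaries, which should not cross. The usual remedy makes them parallel and leaves about $p+K$ parameters. Forbidding crossings alone leaves about $Kp$. We determine the statistical cost of this weaker requirement, up to logarithmic factors, for every log-concave covariate distribution. In a balanced trial with $n$ patients and bounded rewards, the minimax regret is $\min\{1,\sqrt{K(p+K\kappa)/n}\}$, where $\kappa$ is an explicit entropy parameter of the covariate domain and distribution. Up to logarithms, $\kappa$ is at most $\sqrt p$, and it equals $\sqrt p$ for the uniform distribution on every convex body. Thus a non-crossing boundary costs about $\sqrt p$ parameters, between the cost $1$ of a parallel boundary and the cost $p$ of a free one. The saving is lost if crossing is tolerated on a set of polynomially small probability. The rate is attained by empirical value maximization, for which we claim no efficient algorithm. For noiseless ordinal classification with covariates uniform on a box, a linear program achieves the corresponding saving.

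\section{Introduction}

An individualized treatment rule (ITR) recommends a therapy from a patient's characteristics. The available therapies are often ordered, as are the doses of one drug. A rule can then be described by $K-1$ boundaries, the $k$th of which separates the patients who need more than level $k$ from the others. If two boundaries cross, some patient is told both to exceed a high dose and not to exceed a lower one.

Many estimation methods start from the value function of Qian and Murphy (2011). Zhao et al.\ (2012) treated its maximization as weighted classification, known as outcome weighted learning (OWL). Kitagawa and Tetenov (2018) and Athey and Wager (2021) bounded the regret for two treatments through the VC dimension of the class of rules, and Zhou, Athey and Wager (2023) covered several treatments through a distribution-free entropy integral. For ordinal treatments, Chen, Fu, He, Kosorok and Liu (2017) proposed generalized outcome weighted learning (GOWL). It uses the data duplication of Cardoso and Pinto da Costa (2007), so all boundaries share one score and differ only in their intercepts. In the linear case they are parallel. Chen et al.\ note that this can be too restrictive.

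Coherent recommendations do not need parallel boundaries. They only need boundaries that do not meet inside the covariate domain. This constraint was studied for ordinal classification by Qiao (2015), and for quantile regression by Bondell, Reich and Wang (2010) and Yang and Tokdar (2017). The usual theory assigns it no statistical benefit. On a bounded domain it reduces neither the number of parameters nor the order of the combinatorial dimension. For a fixed set of quantile levels, Bondell et al.\ showed that it leaves the limiting distribution unchanged. This suggests that giving up parallelism raises the complexity from $p+K$ all the way to $Kp$.

We show that this is false for log-concave covariates. Our first contribution is to determine the minimax regret over non-crossing linear rules, up to logarithms, for each log-concave distribution and all $n$, $p$ and $K$, with bounded rewards and balanced randomization. The effective dimension is $p+K\kappa$, where $\kappa$ measures the supply of nonnegative affine functions on the domain. Our second contribution is to evaluate $\kappa$. Up to logarithms it is never more than $\sqrt p$, and this is its order for the uniform distribution on any convex body, whatever the shape. In particular, parallelism can be dropped at only a logarithmic cost when $K\le\sqrt p$. We also show that the constraint must hold on the whole domain. Boundaries that cross with probability at most $n^{-2}$ are, up to logarithms, as hard to learn as unrestricted ones.

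The proofs combine a multiscale entropy bound, in the manner of Birman and Solomyak (1967), with results from convex geometry. These are the reverse Santal\'o inequality of Bourgain and Milman (1987), and the comparisons between log-concave and Gaussian vectors of Eldan and Lehec (2014) and Bizeul and Klartag (2025). We use those results as stated in Section S.1. To our knowledge, their connection with non-crossing rules and the resulting rates are new.

Section 2 reviews the value function and parallel rules. Section 3 describes non-crossing rules and their estimator. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the Supplementary Materials that follow.

\section{Outcome Weighted Learning with Parallel Boundaries}

\subsection{Value Function}

We observe $n\ge3$ independent copies of $(X,A,R)$. Here $X\in\bR^p$ is the covariate vector, $A\in\{1,\dots,K\}$ is the treatment with $K\ge2$, and $R\in[-1,1]$ is the reward. The propensity $\pi(a|x)$ is known and is at least $1/\Lambda$. In a \emph{balanced trial}, $\pi\equiv1/K$ and $\Lambda=K$. With $Q(x,a)=E(R|X=x,A=a)$, the value of a rule $\cD$ is
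\[
\cV(\cD)=E\,Q(X,\cD(X))=E\left\{\frac{R\,I(A=\cD(X))}{\pi(A|X)}\right\}.
\]
The following assumption holds throughout, unless we say otherwise.

\paragraph{Assumption L} $X$ has a log-concave density and lies almost surely in a known open convex set $\cX\subset\bR^p$.

\medskip
The domain $\cX$ may be unbounded and may be larger than the support. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Linear Rules}

Affine functions $f_k(x)=\beta_k^Tx+b_k$ define the rule
\begin{equation}\label{rule}
\cD(x)=1+\sum_{k=1}^{K-1}I(f_k(x)>0).
\end{equation}
Linear GOWL takes $\beta_1=\dots=\beta_{K-1}$. With decreasing intercepts, the sets $\{f_k>0\}$ are then nested in all of $\bR^p$, including at covariate values that no patient can have.

\section{Outcome Weighted Learning with Non-crossing Boundaries}

\subsection{Ordered Decision Functions}

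Let $\cN$ be the class of rules (\ref{rule}) that satisfy
\begin{equation}\label{nc}
f_{k+1}(x)>0\ \Longrightarrow\ f_k(x)>0\qquad\text{for all }x\in\cX\text{ and }1\le k\le K-2.
\end{equation}
For $\cX=\bR^p$ these are the parallel rules. Condition (\ref{nc}) concerns only signs, but convexity of $\cX$ turns it into an ordering of the functions.

\paragraph{Lemma 3.1} Suppose that $f_s,\dots,f_t$ satisfy (\ref{nc}) and that each takes both positive and negative values on $\cX$. After multiplication by suitable positive constants, $f_s\ge\dots\ge f_t$ on $\cX$.

\medskip
On the box $\cX=(-1,1)^p$, the ordering is the polyhedral constraint
\begin{equation}\label{box}
b_k-b_{k+1}\ge\|\beta_k-\beta_{k+1}\|_1 ,
\end{equation}
of the kind used by Bondell et al.\ (2010).

\subsection{Estimation}

We study any maximizer of the empirical value,
\begin{equation}\label{erm}
\hat\cD\in\arg\max_{\cD\in\cN}\ \frac1n\sum_{i=1}^n\frac{R_i\,I(A_i=\cD(X_i))}{\pi(A_i|X_i)} .
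\end{equation}
It has no tuning parameter and does not use the density of $X$.

Distribution-free complexity measures do not detect the effect of (\ref{nc}) when $\cX$ is bounded. To see this, place $p$ affinely independent points of $\cX$ on each of $K-1$ distinct parallel hyperplanes. Arbitrarily small perturbations send each point to either side of its hyperplane without creating a crossing in $\cX$. So $\cN$ shatters $(K-1)p$ points in the sense of Natarajan.

\section{Statistical Learning Theory}

For an affine function $f$, write $\|f\|=\{Ef(X)^2\}^{1/2}$. By Lemma 3.1, the steps between consecutive boundaries are multiples of elements of
\[
\cG=\{g\text{ affine}:\ g\ge0\text{ on }\cX,\ Eg(X)\le1\}.
\]
Let $H(\eta)$ be the logarithm of the largest number of elements of $\cG$ with pairwise distances at least $\eta$. Define
\[
\kappa=\sup_{0<\eta\le1}\eta H(\eta),\qquad N=p+K\kappa .
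\]
We call $\kappa$ the \emph{cost of a boundary} and $N$ the \emph{effective dimension}. Both are unchanged by invertible affine transformations of the covariates.

\subsection{The Cost of a Boundary}

\paragraph{Theorem 4.1} Under Assumption L,
\[
\log2\le\kappa\le C\sqrt p\,\log^C(3p).
\]
If $\cX$ is bounded and $X$ is uniform on it, then $\kappa\ge c\sqrt p$. If $\cX=\bR^p$, then $\kappa\le1$.

\medskip
The slopes of the functions in $\cG$ form a reflected polar body of the centered domain. The upper bound comes from the small Gaussian width of this body, and the lower bound from its volume.

\subsection{Convergence Rate}

\paragraph{Theorem 4.2} Under Assumption L, for every reward distribution on $[-1,1]$ and every known propensity $\pi\ge1/\Lambda$, the estimator (\ref{erm}) satisfies
\[
E\Big\{\sup_{\cD\in\cN}\cV(\cD)-\cV(\hat\cD)\Big\}\le C(\log n)^C\sqrt{\frac{\Lambda(p+K\kappa)}{n}} .
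\]

The optimal ITR need not belong to $\cN$, and no margin condition or bound on the coefficients is imposed. The proof splits the boundaries into logarithmically many chains of ordered functions. Such chains have entropy about $p+\kappa/\eta$ at accuracy $\eta$, and two chains at distance $\eta$ disagree on at most about a fraction $K\eta$ of patients. The product of these two quantities is at most $N$ at every scale $\eta\le1/K$. Ordinary chaining down to the finest scale would still leave a term of order $\Lambda Kp/n$. We avoid it by stopping early and applying a Gaussian comparison to the patients near the boundaries.

\subsection{Minimax Lower Bound}

The rate cannot be improved, even if the model is correct and every dose--response curve is strictly unimodal. Consider rewards $R\in\{-1,1\}$ with
\begin{equation}\label{hard}
Q(x,a)=\gamma\,2^{-|a-\cD^*(x)|},\qquad 0<\gamma\le1 .
\end{equation}
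The optimal ITR in this model is $\cD^*$.

\paragraph{Theorem 4.3} Fix any covariate distribution and domain satisfying Assumption L, and consider a balanced trial. For every estimated rule $\tilde\cD$ there is a model (\ref{hard}) with $\cD^*\in\cN$ such that
\[
E\{\cV(\cD^*)-\cV(\tilde\cD)\}\ge c\min\left\{1,\sqrt{\frac{K(p+K\kappa)}{n\log K}}\right\}.
\]

The estimator may know the covariate distribution and may take values outside $\cN$. Theorems 4.2 and 4.3 therefore identify the minimax regret, up to logarithms, separately for each log-concave distribution.

\subsection{Boundaries That Rarely Cross}

One might expect crossings among very few patients to be harmless. Let $\cN_\delta$ be the class of rules (\ref{rule}) with
\[
P\{f_k(X)\le0<f_{k+1}(X)\text{ for some }k\}\le\delta .
\]

\paragraph{Theorem 4.4} In the setting of Theorem 4.3, let $0<\delta\le1/2$. For every $\tilde\cD$ there is a model (\ref{hard}) with $\cD^*\in\cN_\delta$ such that
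\[
E\{\cV(\cD^*)-\cV(\tilde\cD)\}\ge\frac{c}{\log(K/\delta)}\min\left\{1,\sqrt{\frac{K\cdot Kp}{n}}\right\}.
\]

For $\delta=n^{-2}$ this matches, up to logarithms, the standard counting bound for unrestricted rules (\ref{rule}). Yet with probability at least $1-1/n$, the true boundaries cross at no observed patient. Knowing only that they do not cross on the data thus gives at most a logarithmic gain.

\subsection{Ordinal Classification}

The same effective dimension appears when the correct level is observed. In the noiseless case a convex method attains it.

\paragraph{Theorem 4.5} Let $X$ be uniform on $\cX=(-1,1)^p$, and suppose we observe $Y_i=\cD^*(X_i)$ for some $\cD^*\in\cN$. Put $Y_i^{(k)}=2I(Y_i>k)-1$. Let $\hat\cD_{\rm LP}$ be the rule given by any solution of the linear program
\[
\min\ \sum_{i=1}^n\sum_{k=1}^{K-1}\big[1-Y_i^{(k)}f_k(X_i)\big]_+\quad\text{subject to (\ref{box})}.
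\]
Its expected misclassification probability is at most $C(\log n)^C\sqrt{(p+K\sqrt p)/n}$. Conversely, any method whose expected misclassification probability is at most $c$ for all $\cD^*\in\cN$ needs $n\ge c(p+K\sqrt p)/\log^2K$.

\medskip
For $K\ge\sqrt p$ and fixed accuracy, an average of about $\sqrt p$ observations per level is therefore enough, up to logarithms, although each boundary has its own $p$ slopes.

\section{Examples}

\subsection{Uniform Covariates}

Let $X$ be uniform on any convex body. This includes the box used in the simulations of Chen et al.\ (2017). The table gives the minimax regret in a balanced trial, ignoring logarithms and the truncation at one. Its first row is the case $\cX=\bR^p$ of Theorems 4.1--4.3.

\begin{center}
\begin{tabular}{lcc}
\hline
Boundaries & Effective dimension & Minimax regret\\
\hline
Parallel & $p+K$ & $\sqrt{K(p+K)/n}$\\
Non-crossing on the body & $p+K\sqrt p$ & $\sqrt{K(p+K\sqrt p)/n}$\\
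Crossing probability at most $n^{-2}$ & $Kp$ & $\sqrt{K^2p/n}$\\
\hline
\end{tabular}
\end{center}

The box gives an informal explanation of the square root. Suppose that consecutive intercepts differ by about $1/K$. Changing all $p$ slopes by $\pm1/(K\sqrt p)$ moves a typical patient by about one treatment level. By (\ref{box}), this change uses up an intercept gap of $\sqrt p/K$, which is the width of $\sqrt p$ levels. A rule can therefore make $p$ new binary choices of this size only once every $\sqrt p$ levels.

\subsection{Bounded and Unbounded Covariates}

Suppose that $s\ge1$ covariates are uniform on $(-1,1)^s$, the others are independent Gaussians, and $\cX=(-1,1)^s\times\bR^{p-s}$. A nonnegative affine function on $\cX$ cannot depend on the Gaussian coordinates. By Theorem 4.1 in dimension $s$, the effective dimension is $p+K\sqrt s$ up to logarithms. Hence every intermediate cost between $1$ and $\sqrt p$ occurs.

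\section{Conclusion}

Non-crossing constraints are usually imposed for interpretability. For log-concave covariates they also reduce the complexity of a linear ordinal rule, from $Kp$ to at most $p+K\sqrt p$ up to logarithms. This order is exact for the uniform distribution on every convex body. Theorem 4.4 adds a caution: absence of crossing on the entire domain is a much stronger assumption than absence of crossing on the data.

Several questions remain. Our rates are worst-case over bounded rewards, and smoother dose--response curves may allow faster ones. We have not found the exact logarithmic factors or an efficient algorithm that attains Theorem 4.2. Discrete covariates and kernel boundaries lie outside our assumptions.

\section*{Supplementary Materials}

\subsection*{S.1 Notation and Known Results}

After an affine transformation we assume $EX=0$ and $EXX^T=I_p$. We identify an affine function with its coefficient vector in $\bR^{p+1}$, whose Euclidean norm is $\|f\|$. We write $Ef$ for $Ef(X)$. For a bounded set $T\subset\bR^q$, let $w(T)=E\sup_{t\in T}t^TG$, where $G$ is standard Gaussian.

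\paragraph{(T1)} Log-concavity is preserved by affine maps, independent products, and conditioning on convex sets. For affine $f\ne0$ and $t>0$,
\[
\|f\|\le C_0E|f|,\qquad P(|f|>t\|f\|)\le2e^{-ct},\qquad P(|f|\le t\|f\|)\le Ct,
\]
where $C_0\ge1$ is universal (Lov\'asz and Vempala, 2007; Carbery and Wright, 2001). In particular $\|g\|\le C_0$ on $\cG$. Integrating the tail bound gives, for any event $\mathcal E$ of probability $q>0$,
\begin{equation}\label{cond}
E(f^2|\mathcal E)\le C\|f\|^2\log^2(e/q).
\end{equation}

\paragraph{(T2)} There is a universal $r\in(0,1/4]$ such that every centered log-concave density in dimension $j\in\{1,2\}$, with covariance eigenvalues in $[1/2,2]$, is at least $c$ on $[-r,r]^j$ (Lov\'asz and Vempala, 2007).

\paragraph{(T3)} Let $Y$ be a centered log-concave vector in $\bR^q$, and let $G_Y$ be a centered Gaussian vector with the same covariance. For a bounded set $T$ containing $0$, each of
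\[
E\sup_{t\in T}t^TY\qquad\text{and}\qquad E\sup_{t\in T}t^TG_Y
\]
is at most $C\log^C(3q)$ times the other. The upper bound for $Y$ is due to Eldan and Lehec (2014), and the upper bound for $G_Y$ to Bizeul and Klartag (2025). In both cases we insert the isoperimetric bound of Klartag (2023). A singular covariance is handled by restricting to its range.

\paragraph{(T4)} If a bounded convex set $\cX$ contains $0$ in its interior, its polar $\cX^\circ=\{u:u^Tx\le1\text{ on }\cX\}$ satisfies ${\rm vol}(\cX)\,{\rm vol}(\cX^\circ)\ge c^p\,{\rm vol}(B_2^p)^2$, where $B_2^p$ is the Euclidean unit ball (Bourgain and Milman, 1987).

\paragraph{(T5)} Suppose each of $S_1,\dots,S_M$ is a sum of independent centered terms bounded by $2$, with variance at most $v$. Bernstein's inequality gives
\[
E\max_j|S_j|\le C\{\sqrt{v\log(2M)}+\log(2M)\}.
\]
Suppose each of $Z_1,\dots,Z_M$ has the form $\sup_h\sum_ih_i(\xi_i)$, with independent $\xi_i$ and $0\le h_i\le1$. The self-bounding inequality gives $\log Ee^{Z_j}\le(e-1)EZ_j$, so
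\[
E\max_jZ_j\le(e-1)\max_jEZ_j+\log M .
\]

For (T5), and for the symmetrization, contraction, Dudley, Sudakov, VC and Fano inequalities, see Boucheron, Lugosi and Massart (2013). We also use the Gilbert--Varshamov bound. It states that an alphabet of size $q\ge2$ has at least $\max(2,q^{cJ})$ words of length $J\ge1$ with pairwise Hamming distances at least $J/4$.

\subsection*{S.2 Proofs of Lemma 3.1 and Theorem 4.1}

\paragraph{Proof of Lemma 3.1} The convex set $\{(f_k(x),f_{k+1}(x)):x\in\cX\}$ misses the open quadrant $\{(y,z):y<0<z\}$. Separating the two sets gives $\alpha,\alpha'\ge0$, not both zero, with $\alpha f_k\ge\alpha'f_{k+1}$ on $\cX$. Both functions take both signs, so $\alpha,\alpha'>0$. Rescale the functions one after another. \done

\paragraph{Proof of Theorem 4.1} The constants $0$ and $1$ belong to $\cG$, so $\kappa\ge\log2$. If $\cX=\bR^p$, then $\cG$ consists of the constants in $[0,1]$, and $\eta H(\eta)\le\eta\log(1+1/\eta)\le1$.

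Every $g=g_0+u^Tx\in\cG$ has $0\le g_0\le1$ and $-u^Tx\le1$ on $\cX$. Therefore $E\sup_{g\in\cG}(-u^TX)\le1$, and (T3) gives $w(\cG)\le C\log^C(3p)$. Sudakov's inequality and a volume comparison give, for $\eta\le1$,
\begin{equation}\label{Hb}
H(\eta)\le Cw(\cG)^2/\eta^2,\qquad H(\eta)\le(p+1)\log(C/\eta).
\end{equation}
Using the first bound for $\eta\ge p^{-1/2}$ and the second otherwise proves the upper bound on $\kappa$.

Now let $X$ be uniform on $\cX$. The Gaussian distribution maximizes entropy for a given covariance, so ${\rm vol}(\cX)\le(2\pi e)^{p/2}$. Since ${\rm vol}(B_2^p)^{1/p}\ge c/\sqrt p$, (T4) gives
\[
{\rm vol}(\cX^\circ)\ge(c_1/\sqrt p)^p\,{\rm vol}(B_2^p)
\]
for a universal $c_1\le1$. The balls of radius $\eta$ around a maximal $\eta$-separated subset cover $\cX^\circ$. For $\eta=c_1/(e\sqrt p)$, this subset therefore has at least $e^p$ elements. The map $u\mapsto1-u^Tx$ is an isometry from $\cX^\circ$ into $\cG$. Hence $\kappa\ge\eta p\ge c\sqrt p$. \done

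\subsection*{S.3 Proof of Theorem 4.2}

Define the set of normalized chains
\[
\cC=\{f=(f_0,\dots,f_K)\text{ affine}:\ f_0\ge\dots\ge f_K\text{ on }\cX,\ \ 1/2\le E|f_k|\le1\text{ for all }k\},
\]
with distance $\max_k\|f_k-f_k'\|$.

\paragraph{Lemma S.1} For $0<\eta\le1/K$, the set $\cC$ has an $\eta$-net $\cC_\eta\subset\cC$ with
\[
\log|\cC_\eta|\le C(p+\kappa/\eta)\log^2(1/\eta).
\]

\paragraph{Proof} The diameter of $\cG$ is at most $2C_0$, so $H(s)\le C\kappa/s$ for all $s>0$. Thus $\cG$ has an $s$-net of logarithmic size at most $C\kappa/s$.

Given $f\in\cC$, put $t_k=(Ef_0-Ef_k)/2\in[0,1]$. Equal values of $t_k$ correspond to equal functions. Define $F(t_k)=f_k$, interpolate linearly, and put $F(t)=f_K-2(t-t_K)$ for $t>t_K$. Then
\[
F(s)-F(t)\in2(t-s)\cG\qquad(0\le s\le t\le1).
\]
Let $L=\lceil\log_2(16C_0/\eta)\rceil$. Round each $t_k$ down to the grid $\{i2^{-L}:0\le i<2^L\}$. This changes $F(t_k)$ by at most $\eta/8$. The rounded sequence is monotone, so it has at most $(K+2)^{2^L}$ possible values.

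At a grid point $t$, the difference $F(0)-F(t)$ is a sum of increments over dyadic intervals, with at most one from each level $l=1,\dots,L$. Level $l$ has $2^l$ increments, each in $2^{1-l}\cG$. Approximate every increment within $\eta/(8L)$. The logarithm of the number of choices is at most
\[
\sum_{l=1}^L2^l\,\frac{C\kappa L}{2^l\eta}=\frac{C\kappa L^2}{\eta}.
\]
Approximating $f_0$ within $\eta/8$ adds $(p+1)\log(C/\eta)$. Together these choices determine every $f_k$ within $\eta/2$. Keep one member of $\cC$ for each choice that occurs. Since $K\le1/\eta$ and $\kappa\ge\log2$, the stated bound follows. \done

\medskip
In the next two lemmas, $m\ge2N$ is an integer, so $m\ge\max(K,p,3)$. For $a\le K$ and $i\le m$, let $X_{ai}$ be independent copies of $X$, and let $\eps_{ai}$ be independent random signs. The symbol $\lesssim$ hides a factor $C(\log m)^C$. Put
\[
S(f)=\sum_{a=1}^K\sum_{i=1}^m\eps_{ai}\{I(f_{a-1}(X_{ai})>0)-I(f_a(X_{ai})>0)\}.
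\]

\paragraph{Lemma S.2} $E\sup_{f\in\cC}|S(f)|\lesssim\sqrt{mN}$.

\paragraph{Proof} Let $\eta_j=2^{-j}/K$, and stop at the first index for which $\eta_j\le K^{-1}\sqrt{N/m}$. Call this last scale $\eta$. It is at least half of $K^{-1}\sqrt{N/m}$. There are at most $C\log m$ scales, and
\begin{equation}\label{scale}
mK\eta\le\sqrt{mN},\qquad p+\kappa/\eta\le3\sqrt{mN},\qquad m\eta\ge c .
\end{equation}

\emph{Step 1: chaining down to scale $\eta$.} Let $f^{(j)}$ be a nearest point to $f$ in $\cC_{\eta_j}$. For any member of $\cC$, the sets $\{f_a\le0<f_{a-1}\}$ are disjoint in $\cX$, so $S$ has variance at most $m$. By (T5) and Lemma S.1,
\[
E\sup_f|S(f^{(0)})|\lesssim\sqrt{mN}+N\lesssim\sqrt{mN}.
\]
Suppose that $\|h\|\ge1/2$ and $\|h-h'\|\le2\eta_j$. Applying (T1) with $t=C\eta_j\log(e/\eta_j)$ gives
\[
P\{I(h>0)\ne I(h'>0)\}\le P(|h|\le t)+P(|h-h'|>t)\lesssim\eta_j .
\]
So each link $S(f^{(j+1)})-S(f^{(j)})$ has variance $\lesssim mK\eta_j$. By (T5), the expected largest absolute link at level $j$ is
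\[
\lesssim\sqrt{mK\eta_j(p+\kappa/\eta_j)}+p+\kappa/\eta_j\lesssim\sqrt{mN}.
\]
Here we used $K\eta_j\le1$ and (\ref{scale}).

\emph{Step 2: the remainder.} It remains to bound $|S(f)-S(f^\circ)|$, where $f^\circ\in\cC_\eta$ is within $\eta$ of $f$. This is at most the number of triples $(a,i,k)$ with $k\in\{a-1,a\}$ and $I(f_k(X_{ai})>0)\ne I(f_k^\circ(X_{ai})>0)$. We treat $k=a$; the other case is identical.

Fix $f^\circ$, and let
\[
T=\{(f_a-f_a^\circ)_{a=1}^K:\ f\in\cC,\ \max_k\|f_k-f_k^\circ\|\le\eta\}\subset\bR^{K(p+1)} .
\]
This set contains $0$. Partition $\{y:|y|>\eta\}$ into at most $C\log m$ intervals, which we call bands. They are $\pm(\tau,2\tau]$ for the numbers $\tau=\eta,2\eta,\dots$ below one, and $\pm(\tau,\infty)$ for the first such number $\tau\ge1$. On a band with parameter $\tau$ put $\lambda(y)=1/\tau$, and put $\lambda=0$ on $[-\eta,\eta]$. By (T1), $f_a^\circ(X)$ falls in a band with probability at most $C\tau$.

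A change of sign implies $|f_a-f_a^\circ|\ge|f_a^\circ|$. The number of changes is therefore at most
\[
Z(f^\circ)=\sup_{u\in T}\sum_{a,i}\Big[I\{|f_a^\circ(X_{ai})|\le\eta\}+\min\{1,\lambda(f_a^\circ(X_{ai}))\,|u_a(X_{ai})|\}\Big].
\]
Each summand lies in $[0,1]$. By the second part of (T5), Lemma S.1 and (\ref{scale}), it suffices to prove $EZ(f^\circ)\lesssim\sqrt{mN}$ for each fixed $f^\circ$.

By (\ref{cond}), each band contributes $\lesssim\tau^{-1}\cdot\tau\eta=\eta$ to the mean of a summand. The first indicator has mean at most $C\eta$. The sum of the means is thus $\lesssim mK\eta\le\sqrt{mN}$, uniformly in $u$. Symmetrization, followed by contraction with the function $y\mapsto\min(1,|y|)$, bounds the expected supremum of the centered sum by
\begin{equation}\label{lin}
2\sum_{\text{bands }\mathcal B}\frac1{\tau}\,E\sup_{u\in T}\sum_au_a^TY_a,\qquad
Y_a=\sum_i\eps_{ai}\,I\{f_a^\circ(X_{ai})\in\mathcal B\}\binom{1}{X_{ai}} .
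\end{equation}

\emph{Step 3: Gaussian comparison in one band.} Fix a band $\mathcal B$. Let $q_a=P\{f_a^\circ(X)\in\mathcal B\}$, and let $n_a$ be the number of indices $i$ with $f_a^\circ(X_{ai})\in\mathcal B$. We ignore those $a$ with $q_a=0$. Condition on which observations fall in the band. These observations remain independent and log-concave, because $\{x:f_a^\circ(x)\in\mathcal B\}$ is convex. By (\ref{cond}), the second moment matrix of each such vector $(1,X_{ai}^T)^T$ is at most $C\log^2(e/q_a)$ times the identity. Let $\mu_a$ be its mean, and put
\[
\sigma^2=C\max_an_a\log^2(e/q_a).
\]
Split $Y_a$ into the signed sum of the centered vectors and the signed sum of $n_a$ copies of $\mu_a$.

Given the signs as well, the first parts form a centered log-concave vector in $\bR^{K(p+1)}$. Its covariance is block diagonal and at most $\sigma^2I$. By (T3) and monotonicity of Gaussian suprema in the covariance, its expected supremum over $T$ is $\lesssim\sigma w(T)$.

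In the second parts, replace the signs by standard Gaussians, at the cost of a factor $\sqrt{\pi/2}$. The resulting Gaussian vector has covariance blocks $n_a\mu_a\mu_a^T\preceq\sigma^2I$. It contributes at most $C\sigma w(T)$.

We now remove the conditioning. Indices with $q_a\le1/(Km)$ contribute at most $C\sum_amq_a\log^2(e/q_a)\lesssim1$ to $E\sigma^2$, the sum being over those indices. For the others, $\log(e/q_a)\le C\log m$ and $E\max_an_a\le C(m\tau+\log K)$. Since $m\tau\ge m\eta\ge c$, we obtain $E\sigma^2\lesssim m\tau$. Hence (\ref{lin}) is $\lesssim\sqrt{m/\eta}\;w(T)$.

Euclidean distances in $T$ are at most $\sqrt K$ times the corresponding distances in $\cC$. Dudley's inequality and Lemma S.1 give
\[
w(T)\le C\sqrt K\int_0^\eta\sqrt{p+\kappa/s}\,\log(1/s)\,ds\lesssim\sqrt K\,(\eta\sqrt p+\sqrt{\kappa\eta}).
\]
So (\ref{lin}) is $\lesssim\sqrt{mK\eta p}+\sqrt{mK\kappa}\lesssim\sqrt{mN}$. \done

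\paragraph{Lemma S.3} $\displaystyle E\sup_{\cD\in\cN}\Big|\sum_{a,i}\eps_{ai}I(\cD(X_{ai})=a)\Big|\lesssim\sqrt{mN}$.

\paragraph{Proof} Represent $\cD$ as in (\ref{rule}) and (\ref{nc}), and put $f_0=1$ and $f_K=-1$. On $\cX$,
\[
I(\cD=a)=I(f_{a-1}>0)-I(f_a>0).
\]
The indices with $0<P(f_k>0)<1$ form an interval. Order their functions by Lemma 3.1, and put $\rho_k=E(f_k)_+/E(f_k)_-$. The numerator is nonincreasing in $k$ and the denominator is nondecreasing. Put $\rho_k=\infty$ if $P(f_k>0)=1$, and $\rho_k=0$ if $P(f_k>0)=0$. The whole sequence $\rho_k$ is nonincreasing.

If $0<\rho_k<\infty$ and $f_k$ is scaled so that $E|f_k|=1$, then (T1) and Markov's inequality give $P(f_k>0)\le Ct+\rho_k/t$ for every $t>0$. Thus $P(f_k>0)\le C\sqrt{\rho_k}$, and similarly $P(f_k\le0)\le C/\sqrt{\rho_k}$. Choose an integer $j_0\le C\log m$ so that these bounds are at most $1/(Km)$ when $\rho_k<2^{-j_0}$ and $\rho_k\ge2^{j_0}$, respectively. Divide the indices into these two extreme groups and the middle groups
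\[
\{k:2^j\le\rho_k<2^{j+1}\},\qquad-j_0\le j<j_0 .
\]
Each group is an interval of indices. We distinguish three kinds of treatments $a$.

First, suppose $a-1$ and $a$ lie in the same middle group $\{s,\dots,t\}$. We have
\[
\frac{E(f_s)_+}{E(f_t)_+}\cdot\frac{E(f_t)_-}{E(f_s)_-}=\frac{\rho_s}{\rho_t}\le2,
\]
and both factors are at least one. So $E|f_k|$ varies by a factor of at most two in the group. Rescale the group by a common constant so that these numbers lie in $[1/2,1]$. Extend it to a member of $\cC$ by repeating $f_s$ before index $s$ and $f_t$ after index $t$. The treatments $s<a\le t$ contribute exactly the value of $S$ at this member. All middle groups together thus contribute at most $2j_0\sup_\cC|S|$, which Lemma S.2 controls.

Second, suppose $a-1$ and $a$ lie in the same extreme group. By nesting, all the corresponding sets $\{\cD=a\}\cap\cX$ lie in two halfspaces, each of probability at most $1/(Km)$. By the relative VC inequality, the expected largest number of the $Km$ observations in such a halfspace is at most $Cp\log(Km)\lesssim\sqrt{mN}$.

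Third, at most $2j_0+1$ treatments have $a-1$ and $a$ in different groups. Each contributes at most $2\max_a\sup_h|\sum_i\eps_{ai}I(h(X_{ai})>0)|$, where $h$ ranges over affine functions. There are at most $K(m+1)^{p+1}$ patterns in this maximum. Its expectation is therefore $\lesssim\sqrt{mp}$. \done

\paragraph{Lemma S.4} Let $(X_i,A_i,W_i)$ be independent copies of $(X,A,W)$. Suppose that $|W|\le\Lambda$ with $\Lambda\ge1$, and that $E\{|W|I(A=a)|X\}\le1$ for every $a$. If $n\ge\Lambda N$, then
\[
E\sup_{\cD\in\cN}\Big|\frac1n\sum_iW_iI(\cD(X_i)=A_i)-E\{WI(\cD(X)=A)\}\Big|\le C(\log n)^C\sqrt{\frac{\Lambda N}{n}} .
\]

\paragraph{Proof} Given the data, let $\xi_i$ be independent Bernoulli variables with means $|W_i|/\Lambda$. Symmetrization and Jensen's inequality bound the left side by
\[
\frac{2\Lambda}{n}\,E\sup_{\cD\in\cN}\Big|\sum_{i=1}^n\eps_i\xi_iI(\cD(X_i)=A_i)\Big| .
\]
Adding terms with new independent signs can only increase such an expectation. A Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. At the cost of a factor two, we may therefore make the number of terms Poisson.

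The points with $\xi_i=1$ and $A_i=a$ then form independent Poisson processes, one for each $a$. Their intensities are at most $\nu$ times the law of $X$, where $\nu=n/\Lambda$. Add independent points to make every intensity equal to this bound. The counts $M_a$ are now Poisson with mean $\nu$.

Let $m=\lceil2\nu\rceil\ge2N$. Delete the points beyond the first $m$ in each process. This changes the expectation by at most
\[
\sum_aE(M_a-m)_+\le\sum_a\frac{E(M_a-\nu)^2}{4\nu}=\frac K4 .
\]
Finally, add points until every process has exactly $m$. By Lemma S.3, the left side is $\lesssim(\Lambda/n)(\sqrt{mN}+K)$. Since $K\le C\sqrt{mN}$ and $m\le3n/\Lambda$, the claim follows. \done

\paragraph{Proof of Theorem 4.2} The regret is at most two, so the result is trivial if $n<\Lambda N$. Otherwise apply Lemma S.4 with $W=R/\pi(A|X)$. The regret of (\ref{erm}) is at most twice the supremum in that lemma. \done

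\subsection*{S.4 Proofs of Theorems 4.3--4.5}

Call a family of rules $\zeta$-separated if $P(\cD(X)\ne\cD'(X))\ge\zeta$ for any two distinct members.

\paragraph{Lemma S.5} Suppose a class contains $M\ge2$ rules that are $\zeta$-separated. In a balanced trial, every estimator has expected regret at least $c\zeta\min\{1,\sqrt{K\log M/n}\}$ under some model (\ref{hard}) with $\cD^*$ in that class.

\paragraph{Proof} Compare each model with the model $Q=0$. For one observation, the Kullback--Leibler divergence is at most the chi-squared divergence, which equals $EQ(X,A)^2\le2\gamma^2/K$. Take $\gamma=c\min\{1,\sqrt{K\log M/n}\}$ with $c$ small. Every test among the $M$ models then errs with probability at least $1/4$ under one of them. This follows from Fano's inequality if $M\ge4$, and from Pinsker's inequality otherwise.

Apply this to the test that selects the rule nearest to $\tilde\cD$. When it errs, $\tilde\cD$ and $\cD^*$ disagree with probability at least $\zeta/2$. In model (\ref{hard}), each disagreement costs at least $\gamma/2$. \done

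\medskip
We need one geometric observation. Write $x=(x_1,z)$ with $z\in\bR^{p-1}$, and let
\[
h=x_1+v^Tz-b,\qquad h'=x_1+v'^Tz-b',\qquad|v|\le1/4,\quad v\ne v' .
\]
Let $U$ and $V$ be the values of $x_1+v^Tz$ and $(v'-v)^Tz/|v'-v|$ at $X$. By (T2), the density of $(U,V)$ is at least $c$ on $[-r,r]^2$. Moreover,
\begin{equation}\label{UV}
h(X)=U-b,\qquad h'(X)=U+|v'-v|V-b' .
\end{equation}
Given $U$, the event $0<h'\le\Delta$ confines $V$ to an interval of length $\Delta/|v'-v|$. Consequently,
\begin{equation}\label{slab}
P\{0<h\le\Delta,\ h'\notin(0,\Delta]\}\ge c\Delta\qquad\text{if }|b|+\Delta\le r\text{ and }|v'-v|\ge\Delta/r .
\end{equation}

\paragraph{Lemma S.6} The class $\cN$ contains $M\ge2$ rules that are $c$-separated, with $\log M\ge cN/\log K$.

\paragraph{Proof} We construct three families and take the largest.

\emph{A common direction.} Take all $f_k$ equal to $u^Tx$, where $u$ ranges over a $1/2$-separated subset of the unit sphere with at least $\max(2,e^{cp})$ elements. For $p\ge2$, two such rules disagree on a planar sector of angle at least $1/2$, which has probability at least $c$ by (T2). For $p=1$ they disagree almost surely. This gives $\log M\ge cp$.

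\emph{Intercepts.} Take $f_k=x_1-(2k+\omega_k)r/(2K)$ with $\omega\in\{0,1\}^{K-1}$. By (T2), each coordinate in which two words differ contributes at least $c/K$ to the disagreement. The Gilbert--Varshamov bound gives a $c$-separated family with $\log M\ge cK$.

\emph{Rotating blocks.} Choose $\eta\in(0,1]$ with $\eta H(\eta)\ge\kappa/2$. If $\eta<8/K$, then (\ref{Hb}) gives $K\kappa\le Cp\log K$, and the first family suffices. If $\kappa$ is bounded by a universal constant, the first two families suffice. We therefore assume that $\eta\ge8/K$ and that $\kappa$ exceeds a large universal constant.

Write $g=g_0+g_1x_1+g_*^Tz$. Take an $\eta$-separated subset of $\cG$ of size $e^{H(\eta)}$, and sort its elements by $(g_0,g_1)$ into at most $(C/\eta)^2$ squares of side $\eta/10$. The fullest square gives a set $\cG'$ with
\[
\log|\cG'|\ge H(\eta)-2\log(C/\eta)\ge\kappa/(4\eta).
\]
Distinct elements of $\cG'$ satisfy $|g_1-g_1'|\le\eta/10$ and $|g_*-g_*'|\ge\eta/2$. For a small universal constant $c_2$, put
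\[
J=\lfloor K\eta/8\rfloor,\qquad B=\lfloor1/\eta\rfloor,\qquad\theta=c_2/J,\qquad\Delta=r\theta\eta/8 .
\]
Then $r\theta/16\le B\Delta\le\theta$. For a word $(g^{(1)},\dots,g^{(J)})$ over the alphabet $\cG'$, define
\begin{equation}\label{rec}
F_0=x_1,\qquad F_j=\frac{F_{j-1}-B\Delta-\theta g^{(j)}}{1-\theta g_1^{(j)}}\quad(1\le j\le J).
\end{equation}
Each $F_j$ has the form $x_1+v_j^Tz-b_j$. While $(v_j,b_j)$ stays in the unit ball, one step moves it by at most $C\theta$. For small $c_2$, the denominators thus lie in $[1/2,2]$, and $|v_j|\le1/4$ and $|b_j|+B\Delta\le r$ for all $j$.

Use the functions $F_j-i\Delta$, for $0\le j\le J$ and $0\le i\le B$, as decision functions in lexicographic order of $(j,i)$. Their number is $(J+1)(B+1)\le4JB\le K/2$. Set the remaining decision functions to $-1$. Since $g^{(j)}\ge0$ on $\cX$, the inequality $F_j>0$ implies $F_{j-1}-B\Delta>0$ there. So the rule belongs to $\cN$.

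Suppose two words have different letters $g,g'$ at position $j$. Comparing coefficients of $z$ in (\ref{rec}) gives
\[
\theta(g_*-g_*')=(v_{j-1}-v_{j-1}')-(1-\theta g_1)(v_j-v_j')+\theta(g_1-g_1')v_j' .
\]
It follows that $|v_{j-1}-v'_{j-1}|+2|v_j-v'_j|\ge2\theta\eta/5$. At least one of these two distances is therefore at least $\theta\eta/8=\Delta/r$.

If the words differ in at least $J/4$ positions, then $|v_j-v_j'|\ge\Delta/r$ for at least $J/8$ blocks $j$. Each of the $B$ slabs $\{i\Delta<F_j\le(i+1)\Delta\}\cap\cX$ of such a block is the region of one treatment. The other rule gives the same treatment exactly on its corresponding slab. By (\ref{slab}), the rules disagree with probability at least $cJB\Delta\ge c$. The Gilbert--Varshamov bound supplies a set of such words with $\log M\ge cJ\log|\cG'|\ge cK\kappa$. \done

\paragraph{Proof of Theorem 4.3} Combine Lemmas S.5 and S.6. \done

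\paragraph{Proof of Theorem 4.4} For $p=1$, use the intercept family of Lemma S.6 and Lemma S.5. For $p\ge2$, put $\Delta=r/(2K)$ and $\tau=\Delta/\{C_1\log(K/\delta)\}$, where $C_1$ is a large universal constant. Consider
\[
f_k=x_1-k\Delta+\tau v_k^Tz ,
\]
where each $v_k$ belongs to a fixed $1/2$-separated subset of the unit sphere of $\bR^{p-1}$ with at least $\max(2,e^{cp})$ elements.

Call $x$ good for this rule if $|\tau v_k^Tz|<\Delta/2$ for all $k$. There is no crossing at a good point. By (T1), the other points have probability at most $2K(K/\delta)^{-cC_1}$. For large $C_1$, this is at most $\delta$ and at most any prescribed universal multiple of $\tau$. In particular the rule belongs to $\cN_\delta$.

Take two such rules with $v_k\ne v_k'$, and apply (\ref{UV}) to $f_k$ and $f_k'$. On the event
\[
\{0<U-k\Delta\le\tau r/4,\ \ -r\le V\le-r/2\},
\]
we have $f_k'\le0<f_k$. This event has probability at least $c\tau$, and at least half of that mass is good for both rules. At a point that is good for both, the $k$th indicators can differ only if $|x_1-k\Delta|<\Delta/2$. These strips are disjoint, so at most one indicator differs, and then the recommendations differ too.

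The Gilbert--Varshamov bound now gives a family with $\log M\ge cKp$ and separation at least $cK\tau\ge c/\log(K/\delta)$. Apply Lemma S.5. \done

\paragraph{Proof of Theorem 4.5} By Lemma 3.1, the decision functions of $\cD^*$ that change sign on the box can be ordered. Almost surely none vanishes at an observation. Multiply them by a common constant so that $Y_i^{(k)}f_k(X_i)\ge1$ for all $i$. The other decision functions have constant indicators on the open box, and we replace them by large positive or negative constants. This gives a feasible point with objective zero.

Every solution therefore defines a rule in $\cN$ that reproduces all the labels. If $n\ge N$, apply Lemma S.4 with $A=Y$, $W=1$ and $\Lambda=1$. The expected error is at most $C(\log n)^C\sqrt{N/n}$, and Theorem 4.1 gives the stated bound because $p\le n$. If $n<N$, the stated bound exceeds one for large $C$. This is immediate when $n\le p$, and it follows from Theorem 4.1 when $n>p$.

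For the converse, choose $\cD^*$ uniformly from the family of Lemma S.6, with separation $\zeta\ge c$. The covariates are independent of this choice, so the data carry mutual information at most $n\log K$ about it. If the expected error is at most $\zeta/4$, the nearest rule in the family is correct with probability at least $1/2$. Fano's inequality gives $n\log K+\log2\ge\frac12\log M$. Hence $n\ge cN/\log^2K$, and $N\ge c(p+K\sqrt p)$ by Theorem 4.1. \done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik} 73, 331--355.

Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint.

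Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. \emph{Biometrika} 97, 825--838.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bourgain, J. and Milman, V. D. (1987). New volume ratio properties for convex symmetric bodies in $\bR^n$. \emph{Inventiones Mathematicae} 88, 319--340.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bR^n$. \emph{Mathematical Research Letters} 8, 233--248.

Cardoso, J. S. and Pinto da Costa, J. F. (2007). Learning to classify ordinal data: the data replication method. \emph{Journal of Machine Learning Research} 8, 1393--1429.

Chen, J., Fu, H., He, X., Kosorok, M. R. and Liu, Y. (2017). Estimating individualized treatment rules for ordinal treatments. arXiv:1702.04755.

Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2116, 107--122.

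Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper No.\ 4.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30, 307--358.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics} 39, 1180--1210.

Qiao, X. (2015). Noncrossing ordinal classification. arXiv:1505.03442.

Yang, Y. and Tokdar, S. T. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. \emph{Journal of the American Statistical Association} 112, 1107--1120.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107, 1106--1118.

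Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. \emph{Operations Research} 71, 148--183.
\par}

\end{document}
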